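\documentclass[a4paper, 10pt]{article}
\usepackage{latexsym}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newenvironment{proof}{\noindent {\bf \em Proof:}}{\hfill $\Box$ \bigskip}

\begin{document}

\title{Islands for SAT in One Sweep}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fang, Kilani, Lee and Stuckey proved that the solutions of a primal
non-conflicting set of clauses are connected by single flips.  This note
gives a direct proof, which writes down the path by a formula and needs
no lemma, induction or termination argument.  We also show that the
closure property behind the proof characterizes the non-empty sets of
states that such clause sets can define.
\end{abstract}

\section{Background and Notation} \label{back}

Our aim is to simplify the proof of Theorem~3 of Fang, Kilani, Lee and
Stuckey~\cite{islands}, which is Theorem~\ref{main} below.  We keep their
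terminology but use none of their results.

\subsection{SAT}

Fix a finite set of Boolean variables and any total ordering $<$ on it,
and name the variables so that $x_1 < \cdots < x_n$.  The {\em literals\/}
are $x_i$ and $\bar{x}_i$, and a {\em clause\/} is a non-empty disjunction
of literals on distinct variables.  Nothing is lost by this convention.
Repeated literals and tautologies can be dropped, and an empty clause
leaves no solutions to connect.

A {\em state\/} is a word $s = s_1 \cdots s_n \in \{0,1\}^n$, where $s_i$
is the value of $x_i$.  It is a {\em solution\/} of a set $C$ of clauses
if it makes some literal of each clause true.  We write $sol(C)$ for the
set of solutions.

\subsection{Local Search}

A {\em local move\/} $s \Rightarrow s'$ changes the value of exactly one
variable, as in GSAT and WalkSAT.  Every local move can be reversed.

\section{Island Constraints and Sweeps} \label{island}

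A set $C$ of clauses is an {\em island\/} if any two of its solutions are
joined by a sequence of local moves that stays in $sol(C)$.  The island
confinement method~\cite{icm} treats such clauses as hard constraints
during local search.

We need only one kind of path.  Given a target state $t$, the
{\em sweep\/} from $s$ to $t$ is the sequence of states
\[ s^k = t_1 \cdots t_k \, s_{k+1} \cdots s_n \qquad (k = 0, \ldots, n). \]
It starts at $s$ and ends at $t$, and each step is a local move or a
repetition, which we skip.

The sweep is a standard device, familiar as the bit-fixing path in the
hypercube and from hybrid arguments in cryptography.  The closest use we
know is by Kimura and Suzuki~\cite[Section~5]{ks}, who join every solution
of certain integer linear systems to a fixed solution, one coordinate at
a time.

\section{Non-Conflicting Clause Sets} \label{nonConfl}

A set of clauses is {\em non-conflicting\/} if no variable occurs in it
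with both signs.  A single clause is an example.  Some state $t$ then
makes all the occurring literals true.  During a sweep to $t$, a clause
keeps its original values until the sweep first touches it, and from then
on it has a true literal.

\begin{theorem}[\cite{islands}] \label{easy}
Every non-conflicting set of clauses, and in particular every single
clause, is an island.
\end{theorem}
\begin{proof}
This is a special case of Theorem~\ref{main} below.
\end{proof}

\section{Primal Non-Conflicting Clause Sets} \label{primal}

In the reasoning above, only the literal that the sweep touches first
matters.  The {\em primal literal\/} of a clause is its literal on the
least of its variables.  A set of clauses is {\em $<$-primal
non-conflicting\/} if no two of its primal literals are complementary.

\begin{theorem}[\cite{islands}] \label{main}
Every $<$-primal non-conflicting set $C$ of clauses is an island.
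\end{theorem}
\begin{proof}
As no two primal literals are complementary, we can fix a state $t$ that
makes them all true.  For any solution $s$ and any $0 \leq k \leq n$, the
state
\[ s^k = t_1 \cdots t_k \, s_{k+1} \cdots s_n \]
is also a solution: a clause that mentions one of $x_1, \ldots, x_k$ has
its least variable among them, so its primal literal is true in $s^k$,
and any other clause has the same values in $s^k$ as in $s$.  Thus the
sweep joins every solution to $t$ within $sol(C)$, and any two solutions
are joined through $t$.
\end{proof}

For example, take
\[ C = (x_1 \vee \bar{x}_2) \wedge (x_2 \vee \bar{x}_3 \vee x_4)
       \wedge (x_3 \vee \bar{x}_4), \]
with primal literals $x_1, x_2, x_3$, and let $t = 1111$.  The sweep from
the solution $0000$ is
\[ 0000 \Rightarrow 1000 \Rightarrow 1100 \Rightarrow 1110
        \Rightarrow 1111. \]
The direction matters, since $0001$ falsifies the last clause.

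The proof joins any two solutions in at most $2n$ moves.  The same target
$t$ serves for every subset of $C$, so all these subsets are islands too.
This is the compositionality statement of~\cite[Proposition~1]{islands}.

We know of two earlier proofs of Theorem~\ref{main}.
\begin{itemize}
\item Fang et al.\ repeatedly select the least variable whose primal
literal is false.  They check in four cases that flipping it is safe, and
count true primal literals to show termination.  Different solutions can
end at different states, so a second phase, justified by their Lemma~1,
joins the end points.

\item It is known that a formula has a connected solution space if the
pure literal rule deletes all its clauses.  Wang, Yin, Yu and
Zhang~\cite[Table~1]{wyyz} record this with references to Molloy and to
Achlioptas.  In the present setting, the usual argument is an induction.
The least variable occurring in $C$ is primal wherever it occurs, so its
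literal $l$ is {\em pure}, meaning that $\bar{l}$ does not occur.  Making
$l$ true therefore preserves solutions.  The clauses without $l$ form a
smaller $<$-primal non-conflicting set on the remaining variables.  Its
solutions are connected by induction, and its paths lift to $sol(C)$ by
holding $l$ true.
\end{itemize}
Both proofs make primal literals true in increasing order, and we owe
that idea to them.  Both also justify each move from the outcome of the
previous ones, and so must maintain an invariant or a residual formula.
The proof above checks each $s^k$ against $s$ and $t$ alone, so it
maintains neither and never has to show that a literal is pure.  It also
overwrites all variables alike, primal or not, so every path ends at the
same state and no second phase arises.  These two changes are the whole
simplification of what was already a short argument.  We have not seen
the proof in this form, although something so brief may be folklore.

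Kimura and Suzuki's connectivity theorem has a different hypothesis,
namely complexity index less than one.  A clause set that meets it can be
made Horn by complementing variables.  This is impossible for the
$<$-primal non-conflicting set
\[ (x_1 \vee x_2 \vee x_3 \vee x_4) \wedge
   (x_1 \vee \bar{x}_2 \vee \bar{x}_3 \vee \bar{x}_4), \]
since one of its clauses will always have at least two positive literals.

\section{A Converse} \label{converse}

One may ask whether sweeping to a fixed target handles more solution
spaces than those of Theorem~\ref{main}.  It does not.  Call a set $S$ of
states {\em $t$-closed\/} if, for every $s \in S$, the whole sweep from
$s$ to $t$ lies in $S$.

\begin{proposition} \label{exact}
Fix the ordering $<$.  A non-empty set $S$ of states equals $sol(C)$ for
some $<$-primal non-conflicting set $C$ of clauses if and only if $S$ is
$t$-closed for some state $t$.
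\end{proposition}
\begin{proof}
The proof of Theorem~\ref{main} gives the ``only if'' part.

Suppose $S$ is $t$-closed.  Then $t \in S$, because $S$ is non-empty.  For
each state $u \notin S$, let $j$ be the first position with
$u_j \neq t_j$, and form the clause
\[ c_u = (x_j \neq u_j) \vee \cdots \vee (x_n \neq u_n), \]
where $(x \neq 0)$ stands for $x$ and $(x \neq 1)$ for $\bar{x}$.  Its
primal literal is true in $t$, so $C = \{c_u \,|\, u \notin S\}$ is
$<$-primal non-conflicting.

Each $u \notin S$ falsifies $c_u$, so $sol(C) \subseteq S$.  If some
$s \in S$ falsified $c_u$, it would agree with $u$ in positions
$j, \ldots, n$.  Since $t$ agrees with $u$ before position $j$, we would
have $u = s^{j-1} \in S$, a contradiction.  Hence $S \subseteq sol(C)$.
\end{proof}

Proposition~\ref{exact} concerns solution spaces, and the clause set it
constructs can be exponentially large.  Nor does it describe all islands.
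The six solutions of
\[ (x_1 \vee x_2 \vee x_3) \wedge
   (\bar{x}_1 \vee \bar{x}_2 \vee \bar{x}_3), \]
which is an example of~\cite{islands} with $x_3$ complemented, form a
cycle under local moves.  But for any target $t$, the sweep from the
solution $(1-t_1)\,t_1\,t_1$ steps at once to the non-solution
$t_1\,t_1\,t_1$.  By symmetry, no other ordering helps.

\end{document}
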